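# Exact Limits of One-Step Estimation with Learned Instruments for Conditional Moment Restrictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many estimators for conditional moment restrictions, including functional generalized empirical likelihood (FGEL), minimize a criterion computed from residuals and instruments. Their appeal is that a flexible model inside the criterion might find the optimal instrument without a separate first stage. We determine how far this can go. Consider instrumental variable regression with a scalar parameter and a strong first stage that uses $s$ out of $M$ features. The best accuracy to which the slope of any such criterion locates the parameter has exact order $n^{-1/2}+\sqrt{(s/n)\log(1+M/(ns))}$. This is the parametric rate only if $M=O(n)$, whereas a cross-fitted two-step estimator is efficient whenever $s\log M=o(n)$. We derive lower bounds for the global minimizers of convex criteria and of FGEL, and for confidence regions built from entirely arbitrary criteria. For first stages given by ReLU networks with $p$ weights, the slope bound is the nonparametric rate $\sqrt{p/n}$.

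## 1 Introduction

A conditional moment restriction can be tested against infinitely many instrument functions. The efficiency bound of Chamberlain (1987) is attained by one of them, the optimal instrument, which depends on the unknown distribution. Two-step methods estimate this function and then solve the resulting moment equation (Newey, 1990; Belloni et al., 2012). One-step methods measure how strongly the residuals at each candidate parameter violate the restriction, and minimize that measure. Continuous updating (Hansen et al., 1996) and generalized empirical likelihood (GEL; Newey and Smith, 2004) are of the second kind. With linear spaces of instruments they find the best combination automatically, and they behave well when the instruments are numerous (Newey and Windmeijer, 2009).

Kremer et al. (2022) introduced FGEL to carry these advantages over to machine learning. In their formulation the instrument is chosen by an adversary from an arbitrary model class, anew at each parameter value and without a pilot estimate. Their asymptotic theory concerns a fixed Hilbert space, and they leave neural networks and other specific classes open. The statistical reason to use such classes is that they can learn functions from families too large for any linear method. The underlying question is therefore whether a one-step criterion can turn this ability into efficient estimation.

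We give a negative answer. The obstruction is the information available to the adversary, so a better model class cannot remove it.

**Our contributions** First, we determine the exact accuracy of the slope of residual-based criteria under a sparse first stage. It becomes slower than $n^{-1/2}$ as soon as $M/n\to\infty$. Second, we derive lower bounds for the global minimizers of convex criteria and of FGEL. Third, for large dictionaries we remove all regularity assumptions: no criterion ranks the true parameter ahead of a distant alternative more reliably than a coin toss. Finally, we transfer the bounds to neural networks with a scalar instrument, and show that cross-fitting is efficient on the same distributions.

Earlier work gives upper bounds for particular criteria. To our knowledge, these are the first lower bounds that hold for all of them at once and separate them from two-step estimation.

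Section 2 defines the class of criteria. Section 3 presents the results, and Section 4 discusses related work. All proofs are in the appendix.

## 2 Learning from Residuals

We observe $n$ independent copies $(x_i,y_i,z_i)$ of $(X,Y,Z)$, where
$$E[Y-\theta_0X\mid Z]=0,\qquad \theta_0\in\Theta=[-1,1].$$
A lower bound for this restriction applies to every method intended for more general ones. Write $e(\theta)=(y_i-\theta x_i)_{i\le n}$ and $\mathbf z=(z_i)_{i\le n}$.

**Definition 2.1.** A *residual criterion* is a function
$$R(\theta)=\Phi(e(\theta);\mathbf z),$$
where $\Phi$ is Borel measurable. It is *regular* if each $\Phi(\cdot;\mathbf z)$ is locally Lipschitz, and *convex* if each $\Phi(\cdot;\mathbf z)$ is finite and convex.

The function $\Phi$ may depend on $n$ and on the statistical model, and it may be arbitrarily expensive to compute.

**Adversarial Methods of Moments** Every finite criterion of the form
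$$\Phi(e;\mathbf z)=\sup_{h\in\mathcal H}\Big\{\frac1n\sum_i e_ih(z_i)-\operatorname{pen}(h;\mathbf z)\Big\}$$
is convex, whatever the class and the penalty. This covers the criterion of Dikkala et al. (2020), the kernel maximum moment loss (Zhang et al., 2023) and identity-weighted sieve minimum distance (Ai and Chen, 2003).

**Functional Generalized Empirical Likelihood** Let $\phi$ be concave and twice continuously differentiable on an open interval containing zero, with $\phi(0)=0$, $\phi'(0)=1$ and $\phi''(0)<0$. The choices $v-v^2/2$, $\log(1+v)$ and $1-e^{-v}$ give the $\chi^2$-divergence, empirical likelihood and exponential tilting. For $\lambda>0$, the FGEL criterion is
$$\Phi(e;\mathbf z)=\sup_{h\in\mathcal H}G(e,h),\qquad G(e,h)=\frac1n\sum_i\phi\big(e_ih(z_i)\big)-\frac\lambda2\|h\|^2, \tag{1}$$
with $\phi=-\infty$ outside its domain. We assume that $\alpha h\in\mathcal H$ and $\|\alpha h\|=\alpha\|h\|$ for $h\in\mathcal H$ and $\alpha\in[0,1]$, that $\|h\|^2\ge\frac1n\sum_ih(z_i)^2$, and that the supremum is attained by a measurable selection. The conditions on the penalty hold for Kernel FGEL with $k(z,z)\le1$ and for the output penalty of Neural FGEL. Every criterion (1) is regular (Lemma A.2).

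## 3 Limits of Residual Criteria

### 3.1 Our Setting

Let $f_1,\dots,f_M$ be known functions with values in $\{-1,1\}$ and $E[f_j(Z)]=0$. We consider two designs:

- **(I)** The variables $f_j(Z)$ are independent.
- **(P)** They are pairwise independent, and $M\ge n^3$.

Design (I) describes $M$ randomized binary instruments. The main example of (P) is the *Walsh dictionary of order $d$*. Here $Z$ is uniform on $[0,1]$, and the $M=2^d-1$ functions are the nonconstant parities of its first $d$ binary digits.

For $1\le s\le\min\{n,M\}$, let $\mathcal A$ be the set of functions $\sum_j\beta_jf_j$ with $\sum_j\beta_j^2=1$ and at most $s$ nonzero coefficients. The model $\mathcal P$ consists of the laws
$$Y=\theta_0X+U,\qquad X=a(Z)+V,\qquad a\in\mathcal A,\quad\theta_0\in\Theta .$$
The pair $(U,V)$ is independent of $Z$, each component is centered and sub-Gaussian with variance proxy $9$, and $\sigma^2=E[U^2]\ge1$. The dictionary and $s$ may depend on $n$.

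The model is homoskedastic and strongly identified. Its optimal instrument is $a$, and Chamberlain's bound is $\sigma^2/n$. The central quantity is
$$\rho_n=\sqrt{\frac sn\log\Big(1+\frac{M}{ns}\Big)}.$$
Throughout, $c$, $C$ and $n_0$ denote positive universal constants.

### 3.2 Asymptotic Properties

We say that $R$ *resolves $\theta_0$ to accuracy $r$* if $(\theta-\theta_0)R'(\theta)>0$ at every $\theta\in\Theta$ with $|\theta-\theta_0|\ge r$ where the derivative exists. That is, outside a window of radius $r$, descent leads toward the truth.

**Theorem 3.1 (Lower bound).** *Assume that a) $n\ge n_0$; b) (P) holds, or (I) holds with $M\ge Cn$; and c) $R$ is a regular residual criterion. Then for every $0<t\le c\min\{1,\rho_n\}$ there is a $P\in\mathcal P$ with $\theta_0=0$ such that*
$$P\big(R'(\theta_0+t)\le0\big)\ge1/3 .$$

**Theorem 3.2 (Upper bound).** *Assume that a) (I) or (P) holds; and b) $\rho_n\to0$. There is a sequence of regular residual criteria with the following property. For every $\epsilon>0$ there is an $A<\infty$ such that, for all large $n$ and all $P\in\mathcal P$, with probability at least $1-\epsilon$ the criterion resolves $\theta_0$ to accuracy $A(n^{-1/2}+\rho_n)$. On this event all its local minimizers lie within that distance of $\theta_0$.*

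For $M\ge Cn$ we have $\rho_n\ge n^{-1/2}$, so the two bounds match, including the logarithm. They should be compared with the following instance of a standard two-step argument.

**Proposition 3.3 (Efficiency of cross-fitting).** *Assume (I) or (P), and $s\log M=o(n)$. Split the sample in half. On each half, compute the averages of $x_if_j(z_i)$, keep the $s$ largest in absolute value, and use them as coefficients of an estimate of $a$. Let $\hat a_i$ be the value at $z_i$ of the estimate from the other half, and set $\hat\theta=\sum_i\hat a_iy_i/\sum_i\hat a_ix_i$. Then $\sqrt n(\hat\theta-\theta_0)/\sigma\to N(0,1)$ in distribution, uniformly over $\mathcal P$.*

*Table 1: Order of the accuracy under design (I) when $s\log M=o(n)$.*

| Dictionary size | Best regular residual criterion | Cross-fitting |
|---|---|---|
| $M\le n$ | $n^{-1/2}$ | $n^{-1/2}$ |
| $n\le M\le 2ns$ | $\sqrt M/n$ | $n^{-1/2}$ |
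| $M\ge2ns$ | $\sqrt{(s/n)\log(M/(ns))}$ | $n^{-1/2}$ |

For example, $M=n^{3/2}$ and $s=n^{1/2}$ give the rate $n^{-1/4}$ for a single, strongly identified coefficient.

To see where the gap comes from, write $R'(\theta)=-\sum_ig_ix_i$ with $g=\nabla\Phi(e(\theta);\mathbf z)$. The vector $g$ acts as an instrument, and it must be computed from the residuals. At distance $t$ from the truth, the residuals contain $a$ with amplitude $t$. The adversary therefore loses sight of the optimal instrument as the parameter improves. A first-stage regression always sees $a$ with amplitude one.

### 3.3 From Slopes to Estimators

The next result bounds the error of exact global minimizers. For the criterion (1), let $\bar h=\sup_{h\in\mathcal H}\sup_z|h(z)|\le\infty$ and
$$\kappa=\sup\Big\{|\phi''(v)|:\ |v|\le C\sqrt{\log n}\,\min\{\bar h,n/\lambda\}\Big\}.$$
We set $\kappa=\infty$ if this interval leaves the domain of $\phi$.

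**Theorem 3.4 (Global minimizers).** *Let Assumptions a) and b) of Theorem 3.1 hold. Suppose that either*

1. *$R$ is a convex residual criterion and $t=c\min\{1,\rho_n\}$, or*
2. *$R$ is an FGEL criterion (1) and $t=c\min\{1,\rho_n,\lambda/(\kappa\log n)\}$.*

*Then there is a $P\in\mathcal P$ under which, with probability at least $1/3$, $R$ has a global minimizer $\hat\theta$ on $\Theta$ with $|\hat\theta-\theta_0|\ge t$.*

The theorem does not restrict the complexity of $\mathcal H$. In particular, $\mathcal H$ may contain every possible optimal instrument.

### 3.4 Arbitrary Criteria

A criterion might have an uninformative slope and still be informative through its values. For large dictionaries we exclude this without any regularity assumption.

**Theorem 3.5 (Comparison of values).** *Assume that a) either (I) holds with $M\ge n^8$ and $K=\frac38\log M$, or the dictionary is Walsh of order $d\ge8(\log_2n)^2$ and $K=d/(3\log_2n)$; and b) $sK\le n$. Let $t=c\sqrt{sK/n}$. Then for every residual criterion, possibly with infinite values, there is a $P\in\mathcal P$ with $\theta_0=0$ such that*
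$$P\big(R(\theta_0+t)\le R(\theta_0)\big)\ge\tfrac12-o(1).$$
*The $o(1)$ term does not depend on the criterion.*

Under (I), this $t$ is again of order $\rho_n$. The theorem limits the likelihood-ratio regions that are a principal attraction of empirical likelihood (Owen, 2001).

**Corollary 3.6 (Confidence regions).** *Under the assumptions of Theorem 3.5, let $\hat c$ be any statistic of the full sample. Suppose that $\{\theta:R(\theta)\le\hat c\}$ has coverage at least $1-\alpha$ on $\mathcal P$. Then under some $P\in\mathcal P$ its diameter is at least $t$ with probability at least $\frac12-\alpha-o(1)$.*

Thus no choice of threshold, whether by Wilks' theorem, a Bartlett correction or the bootstrap, gives valid regions of length $O(n^{-1/2})$.

### 3.5 Neural FGEL

The obstruction does not require a high-dimensional instrument.

**Corollary 3.7 (Neural first stages).** *Let $Z$ be uniform on $[0,1]$. Replace $\mathcal A$ by the ReLU networks with at most $p$ nonzero weights, depth at most $C\log n$ and $E[a(Z)^2]\in[\frac12,2]$. If $C\log n\le p\le n$, the conclusions of Theorems 3.1 and 3.4 hold with $\sqrt{p/n}$ in place of $\rho_n$. If depth $C\log^2n$ is allowed and $C\log^2n\le p\le n$, the conclusions of Theorem 3.5 and Corollary 3.6 hold for some $t\ge c\sqrt{p/(n\log n)}$.*

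Up to logarithms, $\sqrt{p/n}$ is the usual rate for estimating an entire network by regression. On the distributions that prove the corollary, the estimator of Proposition 3.3 is efficient whenever $p=o(n)$.

### 3.6 Choice of Divergence Function

Theorems 3.1 and 3.5 hold for every divergence and every $\lambda>0$. The divergence enters only Theorem 3.4, through $\kappa$.

For the $\chi^2$-divergence, $\kappa=1$ for every $\mathcal H$. For exponential tilting with bounded outputs, $\kappa=n^{o(1)}$. For empirical likelihood with the logarithm continued quadratically below a fixed threshold, $\kappa=O(1)$. Kremer et al. (2022) use the regularization rates $\lambda=n^{-\xi}$ with $0<\xi<1/2$. In all three cases, the error bound is then $\min\{c\rho_n,n^{-\xi-o(1)}\}$. This excludes uniform $\sqrt n$-consistency whenever $M/n\to\infty$.

Multiplying $X$ and $Y$ by $u>0$ changes neither $\theta_0$ nor Chamberlain's bound. It is equivalent to replacing $(\mathcal H,\lambda)$ by $(u\mathcal H,\lambda/u^2)$, and the last term in Theorem 3.4 is inactive for small $u$. Over a model that leaves the units free, every FGEL criterion (1) therefore obeys the full bound $c\min\{1,\rho_n\}$.

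**Remark 3.8 (Scope).** The bounds are worst-case over a class of first stages, so they do not contradict efficiency theorems for one fixed distribution. Theorem 3.4 does not cover the global minimizer of every nonconvex criterion. Unmodified empirical likelihood with unbounded outputs and fixed units, for example, is covered only by Theorems 3.1 and 3.5. Definition 2.1 also excludes procedures that combine residuals from several parameter values, such as pilot weighting or an adversary that is warm-started during training.

## 4 Related Work

Minimax estimators with learned instruments were developed by Bennett et al. (2019) and Dikkala et al. (2020), among others. The latter bound the error by the critical radius of the function classes. Theorem 3.4 shows that a complexity term of this kind cannot be removed even for a scalar parameter. Bennett and Kallus (2023) prove efficiency of the variational method of moments with kernel-based regularization at a fixed distribution. Their estimator uses a pilot estimate, and its continuously updated version is FGEL with the $\chi^2$-divergence. Chen et al. (2021) identify the use of nonlinear sieves for the instruments and other nuisance functions in minimum distance estimation as open work.

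Shi (2016), Chang et al. (2018) and Belloni et al. (2018) study relaxed or penalized criteria with more moments than observations, and obtain asymptotic normality after an additional correction. Our results give a reason why such corrections are needed. The efficient two-step approach goes back to Newey (1990), with sample splitting in Angrist and Krueger (1995), sparse first stages in Belloni et al. (2012) and general learners in Chen et al. (2020). Proposition 3.3 belongs to this line. For $M\le ns$, our upper bound uses the known jackknife criterion (Angrist et al., 1999; Chao et al., 2012).

Our lower bounds do not follow from detection bounds for a single residual vector (Ingster et al., 2010). A criterion compares strongly dependent residual vectors, and their noise can cancel. For $s=M=o(n)$, detection needs a distance of order $M^{1/4}/\sqrt n$, yet Theorem 3.2 gives $n^{-1/2}$. The quantity $n\rho_n^2$ resembles the sparse rate $s\log(1+M/s^2)$ of Collier et al. (2017), with $ns$ in place of $s^2$.

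The proofs borrow several ideas. Both lower bounds use Lindeberg's replacement method. Shalev-Shwartz et al. (2017) use large orthogonal families to show that gradients can be uninformative. The proof of Theorem 3.5 combines the discrepancy method of communication complexity (Kushilevitz and Nisan, 1997), a dyadic decomposition of triangular truncation (cf. Kwapień and Pełczyński, 1970), and limited independence plus noise (Haramaty et al., 2018).

## 5 Conclusion

With a moderate number of linear instruments, one-step and two-step estimation reach the same first-order accuracy. This equivalence ends when the instrument must be learned from many more features than observations. We identified the threshold and the exact loss beyond it. Our results suggest that flexible instrument models should be trained on the derivative of the moment function, or on residuals away from the solution, and then held fixed. It remains open whether pilot weighting or simultaneous gradient descent-ascent achieves this implicitly.

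## A Proofs

### A.1 Preliminaries

The letters $X,Y,U,V,a$ also denote the vectors of their $n$ sample values, and $|\cdot|$ is the Euclidean norm. Let $F_j=(f_j(z_i))_{i\le n}$. Write $\pi$ for the empirical distribution of $F_1,\dots,F_M$ and $\pi_0$ for the uniform distribution on $\{-1,1\}^n$. We denote expectations over $b\sim\pi$ and $b\sim\pi_0$ by $E_\pi$ and $E_0$, and put $\Delta=E_\pi-E_0$.

Each $F_j$ has law $\pi_0$, and the $F_j$ are pairwise independent. Hence, for any function $T$ with values in a Euclidean space,
$$E\,|\Delta[T(b)]|\le\big(E_0|T(b)|^2/M\big)^{1/2}. \tag{2}$$
Under (I) the $F_j$ are independent. Symmetrization and the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) then give the following standard bound.

**Lemma A.1.** *Assume (I). For each $b$, let $\psi_b$ be a $1$-Lipschitz function with $\psi_b(0)=0$. Then*
$$E\sup_{|g|\le1}\big|\Delta[\psi_b(\langle g,T(b)\rangle)]\big|\le4\big(E_0|T(b)|^2/M\big)^{1/2}.$$

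**Lemma A.2.** *A maximizer $h$ in (1) satisfies $\sum_ih(z_i)^2\le4|e|^2/\lambda^2$, and the criterion (1) is regular.*

*Proof.* Write $h_i=h(z_i)$. Since $\phi(v)\le v$,
$$0\le nG(e,h)\le\sum_ie_ih_i-\frac\lambda2\sum_ih_i^2 .$$
This proves the first claim and shows that $\Phi$ is locally bounded.

Let $|e|,|e'|\le A$, let $[-v_0,v_0]$ lie in the domain of $\phi$, and suppose that $\delta=2A|e'-e|/(\lambda v_0)\in(0,1)$. Then $(1-\delta)e_i'h_i=(1-\delta)e_ih_i+\delta v_i$ with $|v_i|\le v_0$. By concavity,
$$\Phi(e')\ge G(e',(1-\delta)h)\ge(1-\delta)\Phi(e)-\delta\max_{|v|\le v_0}|\phi(v)|.$$
Exchanging $e$ and $e'$ completes the proof. ∎

### A.2 Lower Bounds for Slopes and Estimators

The following lemma contains the main argument. It shows that no instrument computed from the residuals is reliably correlated with the regressor.

**Lemma A.3.** *Let Assumptions a) and b) of Theorem 3.1 hold, with $C=C_0:=3\cdot10^5$. Let $\gamma\in\{0,1\}$ and $0<t\le10^{-3}\min\{1,\rho_n\}$, and write $e=e(t)$. There is a finite mixture $\bar P$ of sample distributions from $\mathcal P$, all with $\theta_0=0$, such that for every Borel map $g$ with values in $\mathbb R^n$,*
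$$\bar P\Big(\big\langle g(e;\mathbf z),\,(1-\gamma t)X-\gamma e\big\rangle<0\Big)\le0.6. \tag{3}$$
*Moreover, for a universal $C_1$, the event $\mathcal E=\{\max_i(|X_i|+|U_i|)\le C_1\sqrt{\log n}\}$ has $\bar P(\mathcal E)\ge0.99$.*

*Proof.* We may assume $|g|=1$. Indeed, normalizing does not change the event in (3), and replacing $g=0$ by a unit vector can only enlarge it.

*Step 1: Construction.* Fix $k\le s$, to be chosen in Step 4. Draw $J_1,\dots,J_k$ independently and uniformly from $\{1,\dots,M\}$, and let $a=k^{-1/2}\sum_lf_{J_l}$. For each observation, let $N$ and $W$ be standard normal, and let $B$ be $k^{-1/2}$ times a sum of $k$ independent uniform signs. Take these independent of each other, of $Z$ and of the indices. Set $\theta_0=0$ and
$$V=\frac{\gamma N-(1+\gamma t)B+2W}{1-\gamma t},\qquad U=N-tB+tV .$$
When the indices are distinct, this law belongs to $\mathcal P$. Direct substitution gives
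$$e=N-t(a+B),\qquad(1-\gamma t)X-\gamma e=a-B+2W. \tag{4}$$

Given $\mathbf z$, the vector $a$ equals $k^{-1/2}\sum_lb_l$ with independent $b_l\sim\pi$. We replace the $b_l$ one at a time by independent draws from $\pi_0$. After all replacements, $a$ is an independent copy of $B$. The map $(a,B,W)\mapsto(B,a,-W)$ then preserves the joint law and $e$, and it changes the sign of $a-B+2W$. So the final probability of the event in (3) is at most $1/2$.

*Step 2: One replacement.* Let $b$ be the vector being replaced. Condition on $\mathbf z$, $B$ and the other $k-1$ vectors. Put $\eta=t/\sqrt k$ and $\tau=n\eta^2$. By (4), $e$ is a fixed vector plus $N-\eta b$. The density of $N-\eta b$ relative to the standard normal law, evaluated at $N$, is
$$L_b=\exp(-\eta\langle b,N\rangle-\tau/2),\qquad\text{with}\quad E_NL_b=1,\quad E_NL_b^2=e^\tau .$$
Let $m_i=-\tanh(\eta N_i)$. Under $\pi_0$ reweighted by $L_b$, the coordinates of $b$ are independent with means $m_i$. Therefore
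$$E_0\big[L_b(b-m)(b-m)^T\big]\preceq E_0[L_b]\,I. \tag{5}$$

Let $\zeta(u)=\Pr(u+2W_1<0)$. After integrating out $W$ and changing measure, the probability of the event given $b$ is
$$E_N\big[L_b\,\zeta(\alpha+u_b)\big],\qquad u_b=\langle g,b-m\rangle/\sqrt k .$$
Here the number $\alpha$ and the unit vector $g$ depend on $N$ and on the conditioning variables, but not on $b$.

We have $-1/5\le\zeta'\le0$ and $|\zeta''|\le1/16$, so
$$|\zeta(\alpha+u)-\zeta(\alpha)-\zeta'(\alpha)u|\le r(u):=\min\{u^2/32,|u|/5\}.$$
The function $r$ is $1$-Lipschitz. The replacement thus changes the probability by at most
$$E_N\Big\{|\Delta[L_b]|+k^{-1/2}|\Delta[L_b(b-m)]|+\sup_{|g|=1}(E_\pi+E_0)[L_b\,r(u_b)]\Big\}. \tag{6}$$
This bound depends on the conditioning variables only through $\mathbf z$.

*Step 3: Averaging over the instruments.* Put $\delta=\sqrt{e^\tau/M}$ and note that $|b-m|\le2\sqrt n$. By (2) and Jensen's inequality, the first two terms of (6) have expectations at most $\delta$ and $2\delta\sqrt{n/k}$.

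For the third term, (5) gives $E_0[L_br(u_b)]\le E_0[L_b]/(32k)$ for every $g$. Under (I), write $E_\pi+E_0=2E_0+\Delta$ and apply Lemma A.1 for fixed $N$, with $\psi_b(v)=L_br(v/L_b)$ and $T(b)=L_b(b-m)/\sqrt k$. The third term then has expectation at most
$$\frac1{16k}+8\delta\sqrt{n/k}.$$
Under (P), use $r(u)\le u^2/32$ and apply (2) in the Frobenius norm to $L_b(b-m)(b-m)^T$. This gives the bound $(2+4n\delta)/(32k)$.

Now sum over the $k\le n$ replacements. The original probability is at most
$$\tfrac9{16}+11\sqrt{nke^\tau/M}\quad\text{under (I)},\qquad\tfrac9{16}+4\sqrt{n^2e^\tau/M}\quad\text{under (P)}. \tag{7}$$

*Step 4: Choice of $k$.* Let $A=M/(ns)$, so that $\tau\le10^{-6}(s/k)\log(1+A)$. In each case we make the quantity under the square root in (7) at most $10^{-5}$.

- Under (I) with $A\ge C_0$, take $k=s$. The quantity is at most $(1+A)^{10^{-6}}/A\le10^{-5}$.
- Under (I) with $A<C_0$, take $k=\lfloor M/(C_0n)\rfloor\in[1,s]$. Then $\tau\le10^{-6}M/(nk)\le2\cdot10^{-6}C_0<1$, and the quantity is at most $3/C_0$.
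- Under (P), take $k=s$. Then $e^\tau\le M^{1/6}$, and the quantity is at most $n^{-1/2}$.

So (7) is below $0.598$. The indices fail to be distinct with probability at most $k^2/M\le nk/M\le10^{-5}$. Let $\bar P$ be the mixture conditioned on distinct indices. Then (3) follows.

It remains to bound $\bar P(\mathcal E)$. Before conditioning, and given $z_i$, the $f_{J_l}(z_i)$ are independent signs with mean $\bar f(z_i)$, where $\bar f=M^{-1}\sum_jf_j$. Hoeffding's inequality gives $\max_i|a(z_i)-\sqrt k\bar f(z_i)|\le2\sqrt{\log n}$ with probability at least $1-2/n$. Also $E\sum_ik\bar f(z_i)^2=nk/M\le10^{-5}$. Markov's inequality and the sub-Gaussian tails of $U$ and $V$ complete the proof. ∎

**Proof of Theorem 3.1.** Apply Lemma A.3 with $\gamma=0$, taking $g=\nabla\Phi$ where the partial derivatives exist and $g=0$ elsewhere. Given $\mathbf z$, the vector $e(t)$ has a density. By Rademacher's theorem, $R'(t)=-\langle g,X\rangle$ almost surely. Thus $\bar P(R'(t)\le0)\ge0.4$, and some component of the mixture satisfies the same bound. ∎

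**Proof of Theorem 3.4.** Minimizers exist by continuity. Let $\mathcal M$ be the event that all of them lie in $(-t,t)$. On $\mathcal M$, choose a minimizer $\hat\theta$, so that $R(\hat\theta)<R(t)$.

In case 1, convexity gives $R'(t)>0$ on $\mathcal M$ whenever the derivative exists, and Theorem 3.1 applies.

In case 2 we may assume $\kappa<\infty$. Take $c\le\min\{10^{-3},C_1^{-2}\}$, take $C\ge C_1$ in the definition of $\kappa$, and use Lemma A.3 with $\gamma=1$. Let $h$ be the maximizer at $e=e(t)$. Put $h_i=h(z_i)$ and $g_i=\phi'(e_ih_i)h_i$, so that $g$ is a function of $(e,\mathbf z)$. The map $\alpha\mapsto G(e,\alpha h)$ is maximized over $[0,1]$ at $\alpha=1$, which gives
$$\langle g,e\rangle\ge n\lambda\|h\|^2\ge\lambda\sum_ih_i^2\ge0. \tag{8}$$

On $\mathcal E$, Lemma A.2 gives $|h_i|\le\min\{\bar h,n/\lambda\}$ for $n\ge n_0$. Hence $|\phi''(e_i(\theta)h_i)|\le\kappa$ for all $|\theta|\le t$. On $\mathcal E\cap\mathcal M$, let $u=t-\hat\theta\in(0,2t)$. Then
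$$G(e+uX,h)\le R(\hat\theta)<R(t)=G(e,h).$$
Taylor's theorem yields $u\langle g,X\rangle<\frac12u^2\kappa\sum_iX_i^2h_i^2$. By the choice of $t$ and (8),
$$\langle g,X\rangle<t\kappa C_1^2\log n\sum_ih_i^2\le\lambda\sum_ih_i^2\le\langle g,e\rangle .$$
Since $\langle g,e\rangle\ge0$, it follows that $\langle g,(1-t)X-e\rangle<0$. Lemma A.3 now gives $\bar P(\mathcal M)\le0.61$. ∎

### A.3 Lower Bound for Arbitrary Criteria

Let $\hat\pi$ and $\hat\pi_0$ be the characteristic functions of $\pi$ and $\pi_0$. We use the condition
$$\sup_{\omega\in\mathbb R^n}e^{-2|\omega|^2}\,|\hat\pi(\omega)-\hat\pi_0(\omega)|\le e^{-K}. \tag{9}$$

**Lemma A.4.** *Under Assumption a) of Theorem 3.5, $K\ge3\log n$, and (9) holds with probability $1-o(1)$.*

*Proof.* The bound on $K$ is immediate.

Under (I), apply Lemma A.1 to $\cos-1$ and to $\sin$. This gives $E\sup_{|\omega|\le j}|\hat\pi-\hat\pi_0|\le8j\sqrt{n/M}$ for every integer $j\ge1$. Summing with weights $e^{-2(j-1)^2}$ bounds the expectation of the left side of (9) by $C\sqrt{n/M}$. By Markov's inequality, (9) fails with probability at most $C\sqrt n\,M^{-1/8}\le Cn^{-1/2}$.

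For the Walsh dictionary, let $k$ be the largest even integer not exceeding $d/(2\log_2n)$. With probability at least $1-n^k2^{-d}\ge1-2^{-d/2}$, any $k$ of the $n$ digit vectors are linearly independent over $\mathbb F_2$. On this event, the sample values $b$ of a uniformly random parity, the constant one included, are $k$-wise independent uniform signs. Their moments up to order $k$ agree with those of $\pi_0$, and $E_0\langle\omega,b\rangle^k\le(k-1)!!\,|\omega|^k$. By Taylor's theorem, the characteristic functions differ by at most
$$2\,\frac{(|\omega|^2/2)^{k/2}}{(k/2)!}\le2^{1-k}e^{2|\omega|^2}.$$
Removing the constant parity adds at most $2^{1-d}$. The left side of (9) is therefore at most $2^{2-k}$, which is below $e^{-K}$ for large $n$. ∎

The next lemma shows that comparing two arbitrary functions cannot distinguish $\pi$ from $\pi_0$.

**Lemma A.5.** *Fix a distribution $\pi$ on $\{-1,1\}^n$ satisfying (9) with $3\log n\le K\le n$. Let $N$ and $W$ be independent standard normal vectors, independent of $b$. Put $\eta=10^{-3}\sqrt{K/n}$ and $D=-\eta(b+2W)$. For Borel functions $\Phi_1,\Phi_2:\mathbb R^n\to[-\infty,\infty]$, the probabilities of*
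$$\{\Phi_1(N)<\Phi_2(N+D)\}$$
*under $b\sim\pi$ and under $b\sim\pi_0$ differ by $o(1/n)$, uniformly in $\Phi_1$, $\Phi_2$, $K$ and $\pi$.*

*Proof.* Let $\nu$ denote both the standard normal density and its measure. Let $q$ and $q_0$ be the two densities of $D$. They are bounded by $\eta^{-n}$, and by (9) their characteristic functions differ by at most $e^{-K}$. The difference $\mu$ of the two laws of $(N,N+D)$ has density $\nu(x)(q-q_0)(y-x)$.

*Step 1: Shells.* For integers $m$, define
$$A_m=\{x:\ mK/4\le|x|^2<(m+1)K/4\},\qquad B_m=A_{m-1}\cup A_m\cup A_{m+1}.$$
Except with probability $2e^{-n/2}$, we have $|N|,|W|\le2\sqrt n$, and hence $|D|\le5\cdot10^{-3}\sqrt K$. Given such a $D$, the probability that $|\langle N,D\rangle|>K/16$ is at most $2e^{-K}$. Outside these events, $\big||N+D|^2-|N|^2\big|\le K/4$.

Under either law, $(N,N+D)$ therefore lies in the disjoint union of the sets $A_m\times B_m$, $0\le m\le16n/K$, with probability $1-o(1/n)$. Each of these $B_m$ is contained in the ball of radius $3\sqrt n$.

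*Step 2: Rectangles.* For $x\in A_m$ and $y\in B_m$ we have $\nu(x)\le e^{K/4}\nu(y)$. For Borel sets $A\subseteq A_m$ and $B\subseteq B_m$, Plancherel's theorem gives
$$|\mu(A\times B)|\le e^{-K}\Big(\int_A\nu(x)^2dx\Big)^{1/2}\operatorname{vol}(B)^{1/2}\le e^{-7K/8}\sqrt{\nu(A)\nu(B)}. \tag{10}$$

*Step 3: Decomposing the comparison.* Consider a rectangle $A\times B$. Since $\nu$ has no atoms, there are a level $\ell$ and a partition $A=A_-\cup A_+$ into sets of equal $\nu$-measure, with $\Phi_1\le\ell$ on $A_-$ and $\Phi_1\ge\ell$ on $A_+$. Put $B_-=B\cap\{\Phi_2\le\ell\}$ and $B_+=B\setminus B_-$.

The inequality $\Phi_1(x)<\Phi_2(y)$ holds on all of $A_-\times B_+$ and fails on all of $A_+\times B_-$. It is undecided only on $A_-\times B_-$ and $A_+\times B_+$. Starting from the rectangles $A_m\times B_m$, apply this splitting to every undecided rectangle for $J=\lceil n^{3/2}\rceil$ rounds.

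In any one round the sets $A_-$ are disjoint, and each point lies in at most three of the sets $B_+$. By (10) and the Cauchy–Schwarz inequality, the rectangles $A_-\times B_+$ of that round contribute at most $\sqrt3e^{-7K/8}$ to the difference of probabilities. All rounds together contribute at most $\sqrt3Jn^{-21/8}=o(1/n)$.

After $J$ rounds, each undecided rectangle in shell $m$ has $\nu(A)=2^{-J}\nu(A_m)$, and their second factors partition $B_m$. Under either law, their total probability is at most
$$2^{-J}\eta^{-n}\sum_m\nu(A_m)\operatorname{vol}(B_m)\le2^{-J}(6\sqrt n/\eta)^n=o(1/n).\qquad∎$$

**Proof of Theorem 3.5 and Corollary 3.6.** Take $c=10^{-3}$. Draw $a,B,N,W$ as in Lemma A.3 with $k=s$, and let $W'$ be a further independent standard normal vector. Set $\theta_0=0$ and
$$U=N-t(B+2W'),\qquad V=2W-B-2W'.$$
The indices are distinct with probability at least $1-s^2/M=1-o(1)$, and the law then belongs to $\mathcal P$. The two residual vectors are
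$$e(0)=N-t(B+2W'),\qquad e(t)=N-t(a+2W).$$

Condition on a $\mathbf z$ for which (9) holds. Write $W=s^{-1/2}\sum_lW_l$ with independent standard normal vectors $W_l$. Then $t(a+2W)=\eta\sum_l(b_l+2W_l)$, with $\eta$ as in Lemma A.5.

Replace the $b_l$ one at a time by draws from $\pi_0$. In step $l$, condition on everything except $(N,b_l,W_l)$. The event $\{R(0)<R(t)\}$ then has the form treated in Lemma A.5, with $\Phi_1$ and $\Phi_2$ translates of $\Phi(\cdot;\mathbf z)$. The $s\le n$ replacements change its probability by $o(1)$.

After the replacements, $e(0)$ and $e(t)$ are exchangeable, so the probability is at most $1/2$. Averaging over $\mathbf z$ with Lemma A.4 and selecting a component with distinct indices proves the theorem.

For the corollary, a sublevel set that contains $\theta_0$ also contains $\theta_0+t$ whenever $R(\theta_0+t)\le R(\theta_0)$. ∎

### A.4 Upper Bounds

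All stochastic orders below are uniform over $\mathcal P$. Since $|a(Z)|\le\sqrt s$ and $E[a(Z)^2]=1$, we have $E[a(Z)^4]\le s$. Chebyshev's inequality gives
$$\langle a,X\rangle/n\to1\quad\text{in probability, whenever }s=o(n). \tag{11}$$

**Proof of Theorem 3.2.** We use a different criterion in each of three cases.

*Case 1: (I) with $M\le ns$.* Here $\rho_n$ is of order $\sqrt M/n$. Let $k(z,z')=\sum_jf_j(z)f_j(z')$ and $Q(u,v)=\sum_{i\ne i'}k(z_i,z_{i'})u_iv_{i'}$. Take $R(\theta)=Q(e(\theta),e(\theta))$, so that
$$R'(\theta)=2(\theta-\theta_0)Q(X,X)-2Q(X,U).$$
The two U-statistics $Q(X,X)$ and $Q(X,U)$ have means $n(n-1)$ and $0$. Their first Hoeffding projections are, up to centering and constants, $a(Z)X$ and $a(Z)U$. Under (I), the variables $a(Z)$, $X$ and $U$ have bounded fourth moments, and $E[k(Z,Z')^4]\le3M^2$. Both variances are therefore $O(n^3+n^2M)$.

Consequently $Q(X,X)/n^2\to1$ in probability, and $Q(X,U)/n^2=O_p(n^{-1/2}+\sqrt M/n)$. This proves the claim.

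*Case 2: (I) with $M>ns$.* Put $\tau=\log(1+M/(ns))\ge\log2$ and $\eta=\sqrt{\tau/n}$. Since $\rho_n\to0$, we have $s=o(n)$. Take
$$\Phi(e;\mathbf z)=\sum_{j=1}^M\Big\{\cosh(\eta\langle F_j,e\rangle)-\prod_{i=1}^n\cosh(\eta e_i)\Big\}.$$
The product equals $E_0\cosh(\eta\langle b,e\rangle)$. Let $S$ be a set of $s$ indices containing the support of $a$. Write $R(\theta_0+t)=T(t)+D(t)$, where
$$T(t)=\sum_{j\in S}\cosh\big(\eta\langle F_j,U-tX\rangle\big)$$
is convex in $t$.

We first bound $D'$. With probability tending to one, $|U|,|X|\le4\sqrt n$. Condition on such $U$ and $X$. The $F_j$ with $j\notin S$ remain independent with law $\pi_0$. For $b\sim\pi_0$ and $|t|\le2$, the variables $\eta\langle b,X\rangle$ and $\eta\langle b,U-tX\rangle$ are sub-Gaussian with variance proxy $144\tau$. So the first two $t$-derivatives of $\cosh(\eta\langle b,U-tX\rangle)$ have second moments at most $e^{C\tau}$.

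Now $D$ is a sum of $M-s$ independent centered terms, minus $s$ times their common centering. Using $M\le nse^\tau$ and $s\le\sqrt{ns}$, we obtain
$$\sup_{|t|\le2}|D'(t)|\le|D'(0)|+\int_{-2}^2|D''(t)|\,dt=O_p\big(\sqrt{ns}\,e^{C\tau}\big). \tag{12}$$

Next we bound $T'$ from below. Since $U$ is independent of $\mathbf z$,
$$T(0)=O_p(se^{8\tau}),\qquad\sum_{j\in S}\langle F_j,U\rangle^2=O_p(ns).$$
By (11), $\sum_{j\in S}\langle F_j,X\rangle^2\ge\langle a,X\rangle^2\ge n^2/4$ with probability tending to one. The function $u\mapsto\cosh\sqrt u$ is convex, so Jensen's inequality and the triangle inequality give
$$T(\pm A\rho_n)\ge\frac s2\exp\big(A\tau/2-O_p(\sqrt\tau)\big),$$
where the $O_p$ term does not depend on $A$. By convexity of $T$, for all $|t|\ge A\rho_n$,
$$\operatorname{sign}(t)\,T'(t)\ge\frac{\sqrt{ns}}{A\sqrt\tau}\Big(\tfrac12e^{A\tau/2-O_p(\sqrt\tau)}-O_p(e^{8\tau})\Big).$$
Because $\tau\ge\log2$, a sufficiently large constant $A$ makes this exceed (12) with probability at least $1-\epsilon$.

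*Case 3: (P).* Here $\log M\le3\log(1+M/(ns))$ and $s=o(n)$. Take the seminorm $\Phi(e;\mathbf z)=\max_{h\in\mathcal A}\sum_ie_ih(z_i)$. Then
$$\Phi(U)\le\sqrt s\max_j|\langle F_j,U\rangle|=O_p(\sqrt{ns\log M})=O_p(n\rho_n).$$
By (11), $\Phi(X)\ge\langle a,X\rangle\ge n/2$ with probability tending to one. Hence $R(\theta_0+t)\ge|t|n/2-\Phi(U)>R(\theta_0)$ whenever $|t|>4\Phi(U)/n$. Convexity gives the required sign of the derivative. ∎

**Proof of Proposition 3.3.** Apply Bernstein's inequality to $f_j(Z)a(Z)$ and the sub-Gaussian bound to $f_j(Z)V$. On each half, the largest error among the $M$ empirical coefficients is
$$\delta=O_p\Big(\sqrt{\log(2M)/n}+\sqrt s\log(2M)/n\Big)=o_p(s^{-1/2}).$$
Each retained coefficient has error at most $\delta$, and each discarded true coefficient has size at most $2\delta$. By orthonormality, $\|\hat a-a\|_{L^2}^2\le5s\delta^2=o_p(1)$.

Conditioning on the training half, for each half in turn, gives
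$$\sum_i(\hat a_i-a(z_i))U_i=o_p(\sqrt n),\qquad\sum_i(\hat a_i-a(z_i))X_i=o_p(n).$$
Together with (11), this yields $\sqrt n(\hat\theta-\theta_0)=n^{-1/2}\langle a,U\rangle+o_p(1)$. Lyapunov's theorem applies because $E|a(Z)U|^3\le C\sqrt s=o(\sqrt n)$. ∎

### A.5 Neural FGEL

**Proof of Corollary 3.7.** For the Walsh dictionary, the first stages used in the lower bounds are normalized sums of $s$ parities. We construct a network for each such sum.

Start from $z^{(1)}=z$ and compute, for $j\le d$,
$$\delta_j=\min\big\{1,(z^{(j)}-\tfrac12)_+/\epsilon\big\},\qquad z^{(j+1)}=2z^{(j)}-\delta_j .$$
Outside a set of measure $d\epsilon$, the $\delta_j$ are the first $d$ binary digits of $z$. Alongside this recursion, accumulate the $s$ digit sums that define the parities. Apply to each sum the piecewise linear interpolation of $u\mapsto(-1)^u$ on $\{0,\dots,d\}$, and add the results with weight $s^{-1/2}$.

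This network has depth $O(d)$, at most $C'sd$ nonzero weights for a universal $C'$, and output bounded by $\sqrt s$. With $\epsilon=1/(dn^2)$, it equals $a$ outside a set of measure $n^{-2}$. Its second moment is therefore $1+o(1)$. Substituting it for $a$ changes the sample distribution by at most $1/n$ in total variation. The proofs of Theorems 3.1 and 3.4 give probabilities of at least $0.39$, so this change is harmless, as it is in Theorem 3.5.

Take $s=\lfloor p/(C'd)\rfloor$. With $d=\lceil3\log_2n\rceil+1$, design (P) holds and $\rho_n^2$ is of order $p/n$. With $d=\lceil8(\log_2n)^2\rceil$, Theorem 3.5 applies and $sK$ is of order $p/\log n$. In both cases $s\log M=O(p)$, so Proposition 3.3 carries over to these distributions when $p=o(n)$. ∎
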